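\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Exp}{\mathbb{E}\,}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title[Singular Values of Powers of Elliptic Matrices]{Singular Values of Arbitrary Powers of Elliptic Random Matrices: Free Cumulants and Edge Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a real $N\times N$ elliptic random matrix whose pairs $(X_{ij},X_{ji})$ are i.i.d., with zero means, unit variances and correlation $\rho\in(-1,1)$. We study the limiting eigenvalue distribution of $N^{-m}X^mX^{*m}$ for every $m\ge1$. We give a recurrence for its moments and a chord diagram formula for the free cumulants of its symmetrization, and we solve the case $m=3$ in closed form. For every $m$, the density is equivalent to
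$\pi^{-1}\sin\frac{\pi}{m+1}\,(1-\rho^2)^{-\frac{m-1}{m+1}}u^{-\frac{m}{m+1}}$
as $u\downarrow0$. For fixed $\rho$ and $n$ and $m\to\infty$, the free cumulants are governed by Narayana polynomials of type B,
$$c_{2n}\sim\frac{(mn)^{n-1}}{n!}(1-|\rho|)^{2n}\sum_{k=0}^{mn}\binom{mn}{k}^2\rho^{2k},$$
and the right endpoint of the support is equivalent to $e\,m(1-|\rho|)^2(1+|\rho|)^{2m}$.
\end{abstract}

\maketitle

\section{Introduction}
Let $(X_{ij},X_{ji})$, $1\le i<j$, be independent and identically distributed real random vectors. We assume throughout that
\begin{enumerate}
\item $\Exp X_{12}=\Exp X_{21}=0$ and $\Exp X_{12}^2=\Exp X_{21}^2=1$,
\item $\Exp X_{12}X_{21}=\rho$ with $-1<\rho<1$,
\item the diagonal entries $X_{ii}$ are real, i.i.d., square integrable and independent of the other entries.
\end{enumerate}
The matrix $X=(X_{ij})_{i,j\le N}$ belongs to the elliptic ensemble of Girko \cite{Gi}. Fix an integer $m\ge1$, and let $\mathcal F_N$ be the empirical distribution function of the eigenvalues of
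$$W=N^{-m}X^mX^{*m}.$$

Alexeev and Tikhomirov \cite{AT} described the limit of $\Exp\mathcal F_N$ for Gaussian entries and $m=2$. They found a recurrence for its moments, and they identified the even free cumulants of its symmetrization with the type B Narayana polynomials
$$N^B_n(\rho^2)=\sum_{k=0}^n\binom nk^2\rho^{2k}.$$
They also suggested extending the recurrence to higher powers and to non-Gaussian entries. We begin with such an extension, which is the starting point for our other results.

\begin{theorem}\label{th:mom}
For every $m\ge1$, almost surely $\mathcal F_N$ converges weakly to a compactly supported distribution $F$ that depends only on $m$ and $|\rho|$. The generating function $M(t)=\sum_{k\ge0}M_kt^k$ of its moments equals $T_{00}$, where $(T_{ij})_{0\le i,j\le m}$ is the unique symmetric array of power series in $t$ such that
\begin{equation}\label{eq:rec}
T_{00}=1+tT_{mm},\qquad
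T_{i,j+1}=\sum_{l=0}^{m-1}\bigl(S_{i-1-l}T_{lj}+\rho\,S_{j-1-l}T_{li}\bigr)
\end{equation}
for $0\le i\le m$ and $0\le j<m$. Here $S_n=T_{n0}$ for $0\le n<m$, and $S_n=tT_{m+n,m}$ for $-m\le n<0$.
\end{theorem}

For instance, the first moments for $m=3$ are
\begin{align*}
M_1&=1+4\rho^2,\\
M_2&=4+48\rho^2+80\rho^4,\\
M_3&=22+480\rho^2+2136\rho^4+2224\rho^6.
\end{align*}
For $m=1$, $F$ is the Marchenko--Pastur law. For $\rho=0$ it is the Fuss--Catalan law, with $M_k=\frac1{mk+1}\binom{mk+k}{k}$ \cite{Or,La,AGT}.

Let $G$ be the symmetric distribution whose image under $u\mapsto u^2$ is $F$. Its odd free cumulants vanish. By the moment--cumulant relation \cite{NS}, the even ones are determined by
\begin{equation}\label{eq:MC}
M(t)=C\bigl(tM(t)^2\bigr),\qquad C(w)=1+\sum_{n\ge1}c_{2n}w^n,
\end{equation}
and the $\mathcal R$-transform of $G$ is $\mathcal R_G(s)=(C(s^2)-1)/s$.

Place the vertices $1,\dots,2mn$ on a circle and color them periodically, $m$ black vertices followed by $m$ white ones. Let $\mathcal D_n$ be the set of planar chord diagrams (non-crossing pairings) on these vertices. As in \cite{AT}, a diagram $d$ with $l$ monochromatic chords has weight $\omega(d)=\rho^l$. For $q\in\{0,1\}$, the \emph{$q$-arcs} are the $n$ cyclic intervals $\{q+2mj+1,\dots,q+2mj+2m\}$, $0\le j<n$. We call $d$ \emph{$q$-connected} if its chords join the $q$-arcs into a connected graph.

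\begin{theorem}\label{th:cumul}
\textup{(a)} For all $m,n\ge1$, the cumulant $c_{2n}$ is the total weight of the diagrams in $\mathcal D_n$ that are both $0$-connected and $1$-connected. In particular, it is a polynomial in $\rho^2$ with non-negative integer coefficients.

\textup{(b)} Let $m=3$, and put
\begin{align*}
P&=1-2\rho^2z, & H&=1+2(1-\rho^2)z,\\
D&=P^2-4\rho^2z^2, & Q&=(1-4\rho^2z)HD-zP.
\end{align*}
Then, as power series in $z$,
\begin{equation}\label{eq:cube}
M\Bigl(\frac{zPQ^3}{H^4D^2}\Bigr)=C\Bigl(\frac{zPQ}{H^2}\Bigr)=\frac{HD}{Q}.
\end{equation}
Consequently $c_{2n}=\frac1n[z^{n-1}]\bigl(\frac{HD}{Q}\bigr)'\bigl(\frac{H^2}{PQ}\bigr)^n$.
\end{theorem}

Thus for cubes
$$c_2=1+4\rho^2,\qquad c_4=2+32\rho^2+48\rho^4,\qquad c_6=5+180\rho^2+840\rho^4+752\rho^6.$$
These are no longer Narayana polynomials. The next theorem shows that the type B polynomials nevertheless return for large powers. Let $L_m$ be the right endpoint of the support of $F$.

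\begin{theorem}\label{th:large}
Fix $\rho\in(-1,1)$ and $k\ge1$. As $m\to\infty$,
\begin{gather}
c_{2k}\sim M_k\sim\frac{(mk)^{k-1}}{k!}\,(1-|\rho|)^{2k}\,N^B_{mk}(\rho^2),\label{eq:large}\\
L_m\sim e\,m\,(1-|\rho|)^2(1+|\rho|)^{2m}.\label{eq:edge}
\end{gather}
\end{theorem}

At the left endpoint we obtain the exact singularity for each fixed power.

\begin{theorem}\label{th:dens}
Fix $m\ge1$ and $\rho\in(-1,1)$, and put $\mu(\lambda)=\int\frac{\lambda}{\lambda+u}\,dF(u)$. For all $\lambda>0$,
\begin{equation}\label{eq:ineq}
(1-\rho^2)^{m-1}\mu(\lambda)^{m+1}\le\lambda\bigl(1-\mu(\lambda)\bigr),
\end{equation}
and the ratio of the two sides tends to $1$ as $\lambda\downarrow0$. Near the origin $F$ has a density $d_F$, and as $u\downarrow0$,
\begin{equation}\label{eq:dens}
d_F(u)=\frac{\sin\frac{\pi}{m+1}}{\pi}\,(1-\rho^2)^{-\frac{m-1}{m+1}}\,u^{-\frac{m}{m+1}}\Bigl(1+O\bigl(u^{\frac1{m+1}}\bigr)\Bigr).
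\end{equation}
\end{theorem}

For $\rho=0$, \eqref{eq:ineq} is an equality, namely the Fuss--Catalan equation.

Several general facts about $F$ are known. When all moments of the entries are finite, the convergence of $\Exp\mathcal F_N$ follows from Adhikari and Bose \cite{AB}, and our passage to two moments is a standard truncation. The Cauchy transform of $F$ is algebraic \cite{SS}, and it can be computed numerically from a matrix fixed-point equation \cite{BMS}. Dessertaine \cite{De} computed the limiting mixed moments of the form $X^aX^{*b}$ and studied their asymptotics, which concerns the case $k=1$ of \eqref{eq:large}. For singularities at the origin of linear matrix pencils in semicircular elements, see Kargin \cite{Ka}. For $\rho=0$, Theorems \ref{th:large} and \ref{th:dens} follow from \cite{Or,La}, and for $m=2$ Theorem \ref{th:dens} can be read off from \cite{AT}. To our knowledge, apart from the first moment, Theorems \ref{th:cumul}--\ref{th:dens} are new for $\rho\ne0$ and $m\ge3$.

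\section{Moments}
Let $s_1,s_2$ be free standard semicircular elements of a von Neumann algebra $\mathcal A$ with a faithful normal tracial state $\tau$. Put
$$x=\sqrt{\tfrac{1+\rho}2}\,s_1+i\sqrt{\tfrac{1-\rho}2}\,s_2,\qquad y=x^*.$$
We regard the letter $x$ as black and the letter $y$ as white.

\begin{prop}[{\cite[Theorem 1 and Lemma 1]{AB}}]\label{prop:AB}
The trace of a word in $x,y$ is the total weight of the planar chord diagrams on its letters. If the entries of $X$ are bounded, and the diagonal entries also have mean $0$ and variance $1$, then $N^{-1/2}X$ converges to $x$ in $*$-distribution with respect to $\frac1N\Exp\Tr$.
\end{prop}

Define $F$ as the distribution of $x^my^m$, which is also that of $y^mx^m$. Replacing $x$ by $ix$ changes the sign of $\rho$ and leaves $F$ unchanged.

\begin{lemma}\label{lem:conv}
Almost surely, $\mathcal F_N\to F$ weakly.
\end{lemma}

\begin{proof}
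The families $\{X_{ij},X_{ji}:i\le j\}$, $j=1,\dots,N$, are independent. Changing one of them changes $X^m$ by a matrix of rank at most $2m$, and hence changes $\mathcal F_N(u)$ by at most $2m/N$. By McDiarmid's inequality and the Borel--Cantelli lemma, $\mathcal F_N(u)-\Exp\mathcal F_N(u)\to0$ almost surely for each $u$. With the method of moments, this proves the lemma under the assumptions of Proposition \ref{prop:AB}. In the general case, it reduces the claim to convergence in probability.

Let $\delta>0$. Truncate, center and normalize the off-diagonal entries, and put independent random signs on the diagonal. This produces a matrix $X'$ as in Proposition \ref{prop:AB}, with $|\rho'-\rho|\le\delta$ and $\Exp(X_{ij}-X'_{ij})^2\le\delta$ for $i\ne j$. Put $A=N^{-1/2}X$ and $A'=N^{-1/2}X'$. Decreasingly ordered singular values satisfy
$$\sigma_{i+j+1}(Y+Z)\le\sigma_{i+1}(Y)+\sigma_{j+1}(Z),\qquad \sigma_{i+j+1}(YZ)\le\sigma_{i+1}(Y)\sigma_{j+1}(Z),$$
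and $\sigma_i(Y)\le i^{-1/2}\|Y\|_{\HS}$. Apply these inequalities to
$$A^m-(A')^m=\sum_{j=0}^{m-1}A^j(A-A')(A')^{m-1-j}.$$
For any $\eta>0$, they show that this difference is the sum of a matrix of rank at most $m^2\eta N$ and a matrix of norm at most
$$m(\eta N)^{-m/2}\,\|A-A'\|_{\HS}\max\bigl(\|A\|_{\HS},\|A'\|_{\HS}\bigr)^{m-1}.$$
We have $\Exp\|A-A'\|_{\HS}^2\le\delta N+O(1)$, while $\Exp\|A\|^2_{\HS}$ and $\Exp\|A'\|^2_{\HS}$ equal $N+O(1)$. So the last bound tends to $0$ in probability as $N\to\infty$ and then $\delta\to0$. Since $\eta$ is arbitrary, the same holds for the L\'evy distance between the singular value distributions of $A^m$ and $(A')^m$. As $F$ is weakly continuous in $\rho$, the lemma follows.
\end{proof}

Now put
\begin{equation}\label{eq:T}
R=(1-ty^mx^m)^{-1},\qquad T_{ij}=\tau(x^iRy^j).
\end{equation}
Traces of words are real, so taking adjoints gives $T_{ij}=T_{ji}$. Also $T_{00}=M$, and $T_{ij}=0$ when $i+j$ is odd.

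\begin{lemma}\label{lem:rec}
The series \eqref{eq:T} form the unique symmetric solution of \eqref{eq:rec}.
\end{lemma}

\begin{proof}
The first equation follows from $R=1+tRy^mx^m$. For the second we remove one chord, as in \cite{AT}, namely the chord at the last letter of $x^iRy^j\cdot y$.

Suppose that its other end is a letter $x$, followed by exactly $l$ more letters of the same block. This block is either the initial $x^i$ or one of the blocks $x^m$ in the expansion of $R$. With $n=i-1-l$, the total contribution is
$$\bigl(\mathbf 1_{n\ge0}\,\tau(x^n)+t\,\tau(x^iRy^mx^{m-1-l})\bigr)\,T_{lj}.$$
For $n<0$ the first factor is $tT_{m+n,m}$. For $n\ge0$ it is $\tau(x^n(1+tRy^mx^m))=T_{n0}$. In both cases it equals $S_n$. If the other end is a letter $y$, the chord has weight $\rho$, and taking adjoints gives the same expression with $i$ and $j$ exchanged. This proves \eqref{eq:rec}.

For uniqueness, give the coefficient $[t^k]T_{ij}$ the length $2mk+i+j$. If $(i,j)\ne(0,0)$, symmetry and the second equation express it through coefficients of smaller length. The first equation gives $[t^0]T_{00}=1$ and $[t^k]T_{00}=[t^{k-1}]T_{mm}$ for $k\ge1$. Induction on the length finishes the proof.
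\end{proof}

Lemmas \ref{lem:conv} and \ref{lem:rec} prove Theorem \ref{th:mom}.

\begin{example}\label{ex:small}
For $m=1$ the system gives $M=1+tM^2$. So $yx$ and $xy$ have the Marchenko--Pastur law, and $\|x\|=2$.

For $m=2$, put $a=T_{02}$ and $b=T_{11}$. Then
$$b=M^2+\rho tab,\qquad a=tab+\rho M^2,\qquad T_{22}=M(b+\rho a).$$
With $w=tM^2$ and $u=t^2ab$, we get $u=(w+\rho u)(u+\rho w)$ and $1/M=1-(1+\rho^2)w-2\rho u$. Hence
$$C(w)=\bigl((1-(1+\rho^2)w)^2-4\rho^2w^2\bigr)^{-1/2}=\sum_{n\ge0}N_n^B(\rho^2)w^n,$$
which is the cumulant theorem of \cite{AT}.
\end{example}

\section{Free Cumulants}
This section proves Theorem \ref{th:cumul}. We use the following standard fact \cite[Lecture 10]{NS}. If $a_n=\sum_{\pi\in NC(n)}\prod_{B\in\pi}b_{|B|}$, then the series $a(t)=1+\sum a_nt^n$ and $b(t)=1+\sum b_nt^n$ satisfy
\begin{equation}\label{eq:NC}
a(t)=b(ta(t)).
\end{equation}

Fix $q\in\{0,1\}$. The connected components of a diagram $d\in\mathcal D_n$ form a non-crossing partition of the $q$-arcs. Closing up the arcs of a block $B$ into a circle gives a $q$-connected diagram in $\mathcal D_{|B|}$, which we call a \emph{$q$-component} of $d$. Conversely, any non-crossing partition with a $q$-connected diagram on each block determines a unique $d$, and the weights multiply. This is the usual decomposition for cumulants of products \cite{KrS}. The next lemma allows us to apply it twice.

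\begin{lemma}\label{lem:comp}
A diagram is $0$-connected if and only if all its $1$-components are $0$-connected.
\end{lemma}

\begin{proof}
Give the gap between the vertices $p$ and $p+1$ the \emph{type} $p\bmod 2m$. The $q$-arcs are separated by the gaps of type $q$. The chords cut the disc into regions.

A diagram is $q$-connected exactly when no region touches two gaps of type $q$. Indeed, two such gaps split the $q$-arcs into two groups with no chord between them. Conversely, a non-crossing partition with several blocks has a block that is a proper interval, and no chord separates the two gaps bounding this interval.

The vertices between two gaps of one region are paired among themselves. So all gaps of a region have types of the same parity. The $1$-components are obtained by repeatedly cutting the disc along a segment that joins two gaps of type $1$ within a region. Such a region has no gap of type $0$, and the cut preserves the other regions and the types of their gaps. Hence the regions of $d$ that touch gaps of type $0$ are precisely those of its $1$-components.
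\end{proof}

Let $K(t)$ be the weight generating function of the $0$-connected diagrams, and $\widetilde C(t)$ that of the diagrams which are both $0$- and $1$-connected, each with constant term $1$. The decomposition with $q=0$ and \eqref{eq:NC} give $M(t)=K(tM(t))$. The decomposition with $q=1$ and Lemma \ref{lem:comp} give $K(u)=\widetilde C(uK(u))$. Taking $u=tM(t)$, we obtain $M=\widetilde C(tM^2)$, so $\widetilde C=C$ by \eqref{eq:MC}. Each diagram has as many black--black chords as white--white chords, so only even powers of $\rho$ occur. This proves part (a).

For part (b), let $m=3$. The coefficients in \eqref{eq:cube} are polynomials in $\rho$, so we may assume $\rho\neq0$. Put
$$a=T_{02},\quad b=T_{11},\quad c=T_{13},\quad d=T_{22},\quad \sigma=tc,\quad z=\frac{\sigma}{2\rho}.$$
Since $\tau(xy^3)=2\rho$, we have $z=t+O(t^2)$. The non-zero $S_n$ are $S_{-2}=\sigma$, $S_0=M$ and $S_2=a$. Moreover,
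$$P=1-\rho\sigma,\qquad D=P^2-\sigma^2,\qquad \rho H=\sigma+\rho P.$$
Equations \eqref{eq:rec} with $(i,j)=(1,0),(0,1),(3,0),(2,1),(3,2)$ read
\begin{gather*}
Pb-\sigma a=M^2,\qquad Pa-\sigma b=\rho M^2,\qquad Pc=2aM,\\
Pd=M(b+\rho a),\qquad T_{33}=a^2+Md+\rho Mc.
\end{gather*}
The first two give $b=M^2/D$ and $a=\rho HM^2/D$. The third, multiplied by $t$, then gives
\begin{equation}\label{eq:tM3}
tM^3=zPD/H.
\end{equation}
The first four also imply
$$P(b^2-a^2)=M^2(b-\rho a)=PM(d-\rho c),$$
so $T_{33}=b^2+2\rho Mc$. Dividing $M=1+tT_{33}$ by $M$, we get
$$\frac1M=1-2\rho\sigma-\frac{tM^3}{D^2}=1-4\rho^2z-\frac{zP}{HD}=\frac{Q}{HD}.$$
Together with \eqref{eq:tM3}, this yields $t=zPQ^3/(H^4D^2)$ and $tM^2=zPQ/H^2$, which is \eqref{eq:cube}. The formula for $c_{2n}$ follows by Lagrange inversion. This completes the proof of Theorem \ref{th:cumul}.

\begin{remark}\label{rem:deg}
No equation as small as the Fuss--Catalan one exists in general: for transcendental $\rho$, the degree of $M$ over $\mathbb C(t)$ is at least $2^m$. Indeed, the series $t^iM^j$ have coefficients in $\mathbb Q[\rho]$. A linear relation among those with $j<2^m$ could therefore be chosen with coprime coefficients in $\mathbb Q[\rho]$, and then specialized to $\rho=1$. But for $\rho=1$ the moment $M_k$ is the $mk$-th Catalan number, so
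$$M(s^m)=\frac1m\sum_{\zeta^m=1}\frac{1-\sqrt{1-4\zeta s}}{2\zeta s}.$$
The square roots have distinct branch points, so this function has $2^m$ conjugates over $\mathbb C(s)$.
\end{remark}

\section{Large Powers and Narayana Polynomials}\label{sec:large}
We now prove Theorem \ref{th:large}. For the rest of the paper we assume, as we may, that $0\le\rho<1$, and we write
$$\eps=1-\rho^2,\qquad \kappa=\frac{1-\rho}{1+\rho}.$$

Let $\ell(g)$ be the creation operators on the full Fock space over $\mathbb C^2$, with vacuum $\Omega$. Choose unit vectors $g,g'\in\mathbb R^2$ with $\langle g,g'\rangle=\rho$, and put $V=\ell(g)$ and $\widetilde V=\ell(g')$. These are isometries with $\widetilde V^*V=\rho$. Hence $V+\widetilde V^*$ has, in the vacuum state, the $*$-moments described in Proposition \ref{prop:AB}. In this section we take $x=V+\widetilde V^*$.

\begin{prop}[\cite{Or,La}; see also \cite{KeS}]\label{prop:circ}
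For orthonormal $g_1,g_2$, the circular element $c=\ell(g_1)+\ell(g_2)^*$ satisfies $\|c^n\|^2=(n+1)^{n+1}/n^n\le e(n+1)$.
\end{prop}

We expand $x^m$ in the Wick products (cf.\ \cite{BKS})
$$U_n=\sum_{i+j=n}V^i\widetilde V^{*j}.$$
They satisfy $xU_n=U_{n+1}+\rho U_{n-1}$, with $U_{-1}=0$. So $U_n$ is a monic polynomial of degree $n$ in $x$, and by induction
\begin{equation}\label{eq:alpha}
x^m=\sum_n\alpha_nU_n,\qquad \alpha_{m-2j}=\rho^j\Bigl[\binom mj-\binom m{j-1}\Bigr]=\binom mj\rho^j\,\frac{m-2j+1}{m-j+1}
\end{equation}
for $0\le j\le m/2$. The other $\alpha_n$ are zero.

The numbers $\binom mj\rho^j(1+\rho)^{-m}$ form the binomial distribution with parameters $m$ and $\rho/(1+\rho)$. Call $n=m-2j$ \emph{typical} if $|n-\kappa m|\le2m^{2/3}$. By Hoeffding's inequality, the other values have binomial mass at most $2\exp(-2m^{1/3})$. The last fraction in \eqref{eq:alpha} is at most $1$, and it tends to $1-\rho$ uniformly over typical $n$.

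Label the vertices of a convex polygon by $1,\dots,2k$, with the odd ones black and the even ones white. A \emph{graph} will mean a loopless multigraph on these vertices whose edges do not cross. In each term of $U_n$ and $U_n^*$, the creation operators stand to the left of the annihilation operators. So the vacuum expectation of $U_{n_1}U_{n_2}^*\cdots U_{n_{2k}}^*$ is the weight of the planar diagrams with no chord inside a factor. Contracting each factor to a point, we obtain
\begin{equation}\label{eq:graphs}
M_k=\sum_{\Gamma}\rho^{|\Gamma_1|}\prod_{i=1}^{2k}\alpha_{\deg_\Gamma(i)}.
\end{equation}
Here $\Gamma=\Gamma_0\cup\Gamma_1$ runs over all graphs, $\Gamma_0$ consists of its bichromatic edges, and $\Gamma_1$ consists of its $|\Gamma_1|$ monochromatic edges.

The degrees of $\Gamma_0$ form a \emph{balanced} vector $\mathbf n$, meaning that $\sum_i(-1)^in_i=0$. For $k\ge2$, the support of $\Gamma_0$ is contained in a quadrangulation $\mathcal Q$ of the polygon. We count the sides among the $3k-2$ edges of $\mathcal Q$.

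\begin{lemma}\label{lem:count}
Fix $k\ge2$, and let $\mathbf n$ be a balanced integer vector with entries at most $m$. There are $O(m^{k-1})$ bichromatic graphs with degrees $\mathbf n$, and the support of all but $O(m^{k-2})$ of them is a whole quadrangulation. If $n_i=\kappa m+o(m)$ for all $i$, then the number of those with support $\mathcal Q$ is
$$v_{\mathcal Q}(\kappa m)^{k-1}+o(m^{k-1}).$$
The constants $v_{\mathcal Q}$ depend only on $\mathcal Q$, and $\sum_{\mathcal Q}v_{\mathcal Q}=k^{k-1}/k!$.
\end{lemma}

\begin{proof}
Fix $\mathcal Q$ and a spanning tree of it. Let $\mathbf u\in\mathbb Z^{k-1}$ be the multiplicities of the edges outside the tree. Since $\mathbf n$ is balanced, removing leaves one at a time solves the degree equations uniquely. Every multiplicity becomes a linear function of $(\mathbf u,\mathbf n)$ with integer coefficients. None of these functions is constant in $\mathbf u$, because every edge lies on a quadrangle, around which we can add $+1$ and $-1$ alternately.

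The graphs supported in $\mathcal Q$ correspond to the lattice points $\mathbf u\in[0,m]^{k-1}$ at which all these functions are non-negative. If one of them vanishes, then $\mathbf u$ lies on a hyperplane. This proves the first two claims.

Let $v_{\mathcal Q}$ be the volume of the set of real $\mathbf u$ satisfying the inequalities for $\mathbf n=(1,\dots,1)$. After scaling by $\kappa m$, the constant terms of the inequalities for $\mathbf n$ converge to those for $(1,\dots,1)$. This gives the asymptotic count. Finally, take $\rho=0$ and $\mathbf n=(m,\dots,m)$. By \eqref{eq:graphs}, the total count is then $\frac1{mk+1}\binom{mk+k}k\sim(mk)^{k-1}/k!$, which identifies $\sum v_{\mathcal Q}$.
\end{proof}

\begin{lemma}\label{lem:asym}
Relation \eqref{eq:large} holds. Moreover, $M_k$ has the order $m^{k-\gamma}(1+\rho)^{2mk}$, where $\gamma=3/2$ for $\rho>0$ and $\gamma=1$ for $\rho=0$.
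\end{lemma}

\begin{proof}
For $\rho=0$ the moments are Fuss--Catalan numbers, and their asymptotics is immediate. Let $\rho>0$, and let $J,J'$ be independent binomial variables with parameters $mk$ and $\rho/(1+\rho)$. For $d\in\mathbb Z$, put
$$Z_d=\sum_{j_1-j_2+\dots-j_{2k}=d}\ \prod_{i=1}^{2k}\binom m{j_i}\rho^{j_i}=(1+\rho)^{2mk}\Pr\{J-J'=d\}.$$
Then $Z_0=N^B_{mk}(\rho^2)$, and $Z_d\le Z_0$ by the Cauchy--Schwarz inequality. For fixed $d$, the local limit theorem gives
\begin{equation}\label{eq:llt}
Z_d\sim Z_0\sim\frac{(1+\rho)^{2mk+1}}{\sqrt{4\pi\rho mk}}.
\end{equation}
In particular, the terms in which some $m-2j_i$ is not typical contribute $o(Z_0)$. For $k=1$, this already gives $M_1=\sum\alpha_n^2\sim(1-\rho)^2Z_0$.

Let $k\ge2$, and fix $\Gamma_1$ in \eqref{eq:graphs}. Write $\deg_\Gamma(i)=m-2j_i$. The degrees left for $\Gamma_0$ are balanced exactly when $j_1-j_2+\dots-j_{2k}=d$, where $d=\frac12\sum_i(-1)^i\deg_{\Gamma_1}(i)$ is an integer. By Lemma \ref{lem:count}, \eqref{eq:alpha} and \eqref{eq:llt}, the quantity
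$$\frac1{m^{k-1}Z_0}\sum_{\Gamma_0}\prod_i\alpha_{\deg_{\Gamma}(i)}$$
is bounded uniformly in $m$ and $\Gamma_1$, and it converges to
$$(1-\rho)^{2k}\kappa^{k-1}\sum_{\mathcal Q\text{ not crossing }\Gamma_1}v_{\mathcal Q}.$$
Since $\sum_{\Gamma_1}\rho^{|\Gamma_1|}<\infty$, dominated convergence allows us to sum over $\Gamma_1$.

A monochromatic graph that does not cross $\mathcal Q$ consists of some number of copies of one of the two diagonals in each of the $k-1$ quadrangles. The total weight of these graphs is
$$\Bigl(1+\frac{2\rho}{1-\rho}\Bigr)^{k-1}=\kappa^{-(k-1)}.$$
Hence $M_k/(m^{k-1}Z_0)\to(1-\rho)^{2k}k^{k-1}/k!$. The order of $M_k$ follows from \eqref{eq:llt}.

By \eqref{eq:MC}, $c_{2k}-M_k$ is a fixed linear combination of products of at least two moments, with indices summing to $k$. For any $\rho\in[0,1)$, each such product is $O(m^{-\gamma}M_k)$. So $c_{2k}\sim M_k$.
\end{proof}

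Moments of fixed order give only a lower bound for $L_m$. The matching upper bound comes from a comparison with the circular element.

\begin{lemma}\label{lem:norm}
For all $n\ge0$, we have $(1-\rho)\|U_n\|\le\sqrt{\eps\,e\,(n+1)}+\rho$.
\end{lemma}

\begin{proof}
The unit vectors $f=(g'-\rho g)/\sqrt\eps$ and $f'=(g-\rho g')/\sqrt\eps$ satisfy
$$f\perp g,\qquad f'\perp g',\qquad\langle f,g'\rangle=\langle g,f'\rangle=\sqrt\eps,\qquad\langle f,f'\rangle=-\rho.$$
Put $E=\ell(f)$ and $\widetilde E=\ell(f')$, and let $\Pi$ be the projection onto $\Omega$. Expanding
$$1=(\Pi+VV^*+EE^*)(\Pi+\widetilde V\widetilde V^*+\widetilde E\widetilde E^*),$$
we obtain $1=\sqrt\eps\,\Phi+\rho V\widetilde V^*+Y$, where
$$\Phi=\Pi+V\widetilde E^*+E\widetilde V^*,\qquad Y=(1-\sqrt\eps)\Pi-\rho E\widetilde E^*.$$
The operator $\Phi$ is unitary and preserves the tensor degree. Also $\|Y\|\le\rho$ and $V^*Y=Y\widetilde V=0$. Inserting this decomposition of $1$ into each term of $U_n$ gives
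$$U_n-\rho VU_n\widetilde V^*=\sqrt\eps\sum_{i+j=n}V^i\Phi\widetilde V^{*j}+\sum_{i+j=n}V^iY\widetilde V^{*j}.$$
The left side has norm at least $(1-\rho)\|U_n\|$. The terms of the last sum have mutually orthogonal ranges, and so do their adjoints. So this sum has norm at most $\rho$.

The isometry $V_1=\Phi\widetilde V\Phi^*=E\Phi^*$ satisfies $V_1^*V=0$. Hence the first sum equals $(V+V_1^*)^n\Phi$. Both $V$ and $V_1$ raise the degree by one. So the $2^p$ words of length $p$ in $V,V_1$, applied to $\Omega$, form an orthonormal basis of the tensors of degree $p$. Thus $V+V_1^*$ is unitarily equivalent to $c$, and Proposition \ref{prop:circ} applies.
\end{proof}

By Lemma \ref{lem:norm} and the concentration of the coefficients \eqref{eq:alpha} on typical $n$,
$$\sqrt{L_m}\le\|x^m\|\le\sum_n\alpha_n\|U_n\|\le(1+o(1))(1+\rho)^m\sqrt{\eps\,e\,\kappa m}.$$
Since $\eps\kappa=(1-\rho)^2$, this is the upper bound in \eqref{eq:edge}. On the other hand, $L_m\ge M_{k+1}/M_k$ for every $k$. So \eqref{eq:large}, together with \eqref{eq:llt} when $\rho>0$, gives
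$$\liminf_{m\to\infty}\frac{L_m}{m(1-\rho)^2(1+\rho)^{2m}}\ge\Bigl(1+\frac1k\Bigr)^{k-\gamma}.$$
Letting $k\to\infty$ completes the proof of Theorem \ref{th:large}.

\section{Spectral Density}
It remains to prove Theorem \ref{th:dens}. We return to $x\in\mathcal A$, fix $m$, and take $t=-1/\lambda$ with $\lambda>0$. Then $R=\lambda(\lambda+y^mx^m)^{-1}$ is positive and invertible, and $T_{00}=\mu=\mu(\lambda)$. By analytic continuation, the numbers $T_{ij}$ are real and symmetric and satisfy \eqref{eq:rec}. The idea is to read \eqref{eq:rec} as a commutation relation.

On real polynomials in $x$, define
$$\langle f,g\rangle=\tau\bigl(f(x)Rg(x)^*\bigr),$$
so that $\langle x^i,x^j\rangle=T_{ij}$. This form is positive definite, because the polynomials $U_n$ of Section \ref{sec:large} are orthonormal for $\tau$. Let $p_j$ be the monic orthogonal polynomials for this form, and put
$$h_j=\|p_j\|^2,\qquad\beta_j=\frac{h_j}{h_{j-1}},\qquad \hat p=\frac{p_{m-1}}{\sqrt{h_{m-1}}},\qquad\theta=\frac{\lambda}{h_{m-1}}.$$
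Note that $h_0=\mu$.

Let $\mathcal P$ be the space of polynomials of degree less than $m$, and let $v=x^m-p_m$ be the projection of $x^m$ onto $\mathcal P$. Let $B$ be the compression to $\mathcal P$ of multiplication by $x$. Since $yx\le4$, we have $\|B\|\le2$. The coefficient of $x^{m-1}$ in $f\in\mathcal P$ is $\phi(f)=\langle f,p_{m-1}\rangle/h_{m-1}$. Let $\Xi$ be the nilpotent shift on $\mathcal P$, given by $\Xi x^i=x^{i+1}$ for $i<m-1$ and $\Xi x^{m-1}=0$. Then
\begin{equation}\label{eq:BXi}
xf=Bf+\phi(f)p_m,\qquad Bf=\Xi f+\phi(f)v\qquad(f\in\mathcal P).
\end{equation}
We write $f\otimes f$ for the operator $\langle\,\cdot\,,f\rangle f$.

The next identity resembles those for truncations of hyponormal operators in the theory of quadrature domains \cite{GP}.

\begin{lemma}\label{lem:comm}
We have
\begin{gather}
[B^*,B]=\eps\bigl(1\otimes1+\lambda^{-1}v\otimes v-\beta_m\,\hat p\otimes\hat p\bigr),\label{eq:comm}\\
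\frac{\|v\|^2}{\lambda}\le\frac{\theta\|B\|^2}{(1-\rho)^2},\qquad\|B-\Xi\|\le\frac{\theta\|B\|}{1-\rho}.\label{eq:v}
\end{gather}
\end{lemma}

\begin{proof}
Define a linear map into $\mathcal P$ by $\bS x^i=\sum_{l=0}^{m-1}S_{i-1-l}x^l$ for $0\le i\le m$. Then \eqref{eq:rec} says that
$$\langle f,xg\rangle=\langle\bS f,g\rangle+\rho\langle f,\bS g\rangle\qquad(\deg f\le m,\ g\in\mathcal P).$$
Taking $f=p_m$ gives $\bS p_m=\beta_mp_{m-1}$. Taking $f\in\mathcal P$ gives $B=\bS^*+\rho\bS$ on $\mathcal P$, so that
\begin{equation}\label{eq:SB}
\eps\bS=B^*-\rho B\quad\text{on }\mathcal P.
\end{equation}
For $f\in\mathcal P$ we also have
$$\bS(xf)-\Xi\bS f=\langle f,1\rangle1,\qquad\phi(\bS f)=t\langle f,v\rangle.$$
Indeed, for $f=x^i$ the left sides are $S_i=T_{i0}$ and $S_{i-m}=tT_{im}$. Substituting \eqref{eq:BXi} into the first identity and using the second, we find
$$[\bS,B]f+\beta_m\langle f,\hat p\rangle\hat p+t\langle f,v\rangle v=\langle f,1\rangle1.$$
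By \eqref{eq:SB}, this is \eqref{eq:comm}.

Next, $\|\phi\|=h_{m-1}^{-1/2}$, and $\|\bS\|\le\|B\|/(1-\rho)$ on $\mathcal P$ by \eqref{eq:SB}. So the second identity gives $\|v\|\le\lambda h_{m-1}^{-1/2}\|B\|/(1-\rho)$. As $\|B-\Xi\|=\|v\|h_{m-1}^{-1/2}$, both bounds in \eqref{eq:v} follow.
\end{proof}

For any operator $A$ and orthogonal projection $\Pi$ on $\mathcal P$,
\begin{equation}\label{eq:tr}
\Tr\bigl(\Pi[A^*,A]\bigr)=\|(1-\Pi)A\Pi\|_{\HS}^2-\|\Pi A(1-\Pi)\|_{\HS}^2.
\end{equation}
Take $A=B$, and let $\Pi$ project onto the polynomials of degree less than $j$, where $1\le j<m$. The first term on the right is $\beta_j$. By \eqref{eq:comm}, the left side is at least $\eps\mu$, because $\Pi1=1$ and $\Pi\hat p=0$. Hence $\beta_j\ge\eps\mu$, and
\begin{equation}\label{eq:lower}
h_{m-1}\ge\eps^{m-1}\mu^m.
\end{equation}
The full trace of \eqref{eq:comm} and the first equation of \eqref{eq:rec} give
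\begin{equation}\label{eq:beta}
\beta_m=\mu+\|v\|^2/\lambda,\qquad h_m+\|v\|^2=T_{mm}=\lambda(1-\mu).
\end{equation}
Thus $\eps^{m-1}\mu^{m+1}\le h_m\le\lambda(1-\mu)$, which is \eqref{eq:ineq}. It also follows from \eqref{eq:beta} that $h_m=\lambda(1-\beta_m)$, that is,
\begin{equation}\label{eq:theta}
\beta_m=\theta/(1+\theta).
\end{equation}

To reverse \eqref{eq:lower} asymptotically, we need one qualitative fact.

\begin{lemma}\label{lem:theta}
As $\lambda\downarrow0$, we have $\theta\to0$.
\end{lemma}

\begin{proof}
Put $I_\lambda(f)=\tau\bigl(f(x)(\lambda+y^mx^m)^{-1}f(x)^*\bigr)$, so that $1/\theta=I_\lambda(p_{m-1})$. Suppose that $1/\theta\le K$ along a sequence $\lambda\downarrow0$. Divide $p_{m-1}$ by the largest modulus of its coefficients, which is at least $1$, and pass to a convergent subsequence. Since $I_\lambda$ decreases in $\lambda$, the limit is a non-zero $f\in\mathcal P$ with $I_\lambda(f)\le K$ for every $\lambda>0$.

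Write $\|A\|_2^2=\tau(A^*A)$. The Cauchy--Schwarz inequality, followed by the limit $\lambda\downarrow0$, gives
$$|\tau(f(x)A)|^2\le K\|x^mA\|_2^2\qquad(A\in\mathcal A).$$
Write $f=g\,x^j$ with $g(0)\ne0$ and $j<m$. Then $|\tau(g(x)A)|\le K'\|xA\|_2$ for all $A\in x^j\mathcal A$. This subspace is $\|\cdot\|_2$-dense in $\mathcal A$, because $xy$ has trivial kernel by Example \ref{ex:small}. So the inequality holds for all $A\in\mathcal A$. Since $g-g(0)$ is divisible by $x$, it implies $|\tau(A)|\le K''\|xA\|_2$.

For $A=(\delta+yx)^{-1}$ we have $\|xA\|_2^2\le\tau(A)$. Hence $\tau((\delta+yx)^{-1})\le(K'')^2$ for all $\delta>0$. This is impossible, since $1/u$ is not integrable with respect to the Marchenko--Pastur law.
\end{proof}

Now let $\lambda\downarrow0$. The implied constants below depend only on $m$ and $\rho$. Choose an orthonormal basis $f_0,\dots,f_{m-1}$ of $\mathcal P$ such that, for each $j$, the vectors $f_j,\dots,f_{m-1}$ have the same span as $x^j,\dots,x^{m-1}$. In this basis $\Xi$ is strictly lower triangular. Let $\Pi_j$ project onto the span of $f_0,\dots,f_{j-1}$. By \eqref{eq:tr}, \eqref{eq:v}, \eqref{eq:comm} and \eqref{eq:beta}, for $1\le j<m$,
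\begin{equation}\label{eq:upper}
\sum_{k\ge j>l}\Xi_{kl}^2=\Tr\bigl(\Pi_j[B^*,B]\bigr)+O(\theta\|B\|^2)\le\eps\beta_m+O(\theta\|B\|^2).
\end{equation}
Every non-zero entry of $\Xi$ occurs on the left for some $j$. Since $\beta_m\le\theta$ and $\|B\|\le2$, we get $\|\Xi\|^2=O(\theta)$, and hence $\|B\|^2=O(\theta)$. Now \eqref{eq:v} gives $\|v\|^2/\lambda=O(\theta^2)$. By \eqref{eq:beta} and \eqref{eq:theta}, it follows that $\mu=\theta+O(\theta^2)$.

Using \eqref{eq:upper} once more, we obtain $\Xi_{j,j-1}^2\le\eps\mu+O(\mu^2)$. The only non-zero entry of $\Xi^{m-1}$ is the product of these subdiagonal entries. Therefore
$$h_{m-1}\le\langle x^{m-1},x^{m-1}\rangle=\|\Xi^{m-1}1\|^2\le\eps^{m-1}\mu^m(1+O(\mu)).$$
Together with \eqref{eq:lower}, this gives
$$\lambda=\theta h_{m-1}=\eps^{m-1}\mu^{m+1}(1+O(\mu)).$$
So \eqref{eq:ineq} is asymptotically an equality, $F$ has no atom at $0$, and
\begin{equation}\label{eq:stj}
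\int\frac{dF(u)}{\lambda+u}=\eps^{-\frac{m-1}{m+1}}\lambda^{-\frac m{m+1}}\Bigl(1+O\bigl(\lambda^{\frac1{m+1}}\bigr)\Bigr).
\end{equation}

The Cauchy transform of a self-adjoint polynomial in free semicircular elements is algebraic \cite[Theorem 1.1(5)]{SS}. Hence, on a small disc slit along the negative axis, the left side of \eqref{eq:stj} is a convergent Puiseux series in $\lambda$. The asymptotics on the positive axis determines its leading term and bounds the exponent of the next one. So \eqref{eq:stj} holds uniformly on the slit disc, up to both sides of the slit. Stieltjes inversion at $\lambda=ue^{-i\pi}$ gives \eqref{eq:dens}, and the proof of Theorem \ref{th:dens} is complete.

\section{Conclusions}
For every power $m$ and every $|\rho|<1$, the free cumulants of the symmetrized singular value distribution count chord diagrams that are connected in two ways. The correlation acts differently at the two ends of the spectrum. At the origin, it only rescales the Fuss--Catalan law by the factor $(1-\rho^2)^{m-1}$, to leading order. At the right end, and for large $m$, it multiplies the Fuss--Catalan edge by $(1-|\rho|)^2(1+|\rho|)^{2m}$. Narayana polynomials of type B, which give the cumulants exactly for $m=2$, also describe them asymptotically as $m\to\infty$.

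We have not found a closed form for $m\ge4$. By Remark \ref{rem:deg}, for generic $\rho$ any algebraic equation for the moment generating function has degree at least $2^m$.

\end{document}
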